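# Estimation of sample size for learning bounded polynomials in many variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Polynomials of degree at most $d$ in each of $s$ variables form a space of dimension $(d+1)^s$. The known error bounds for regression over its uniformly bounded members are at least proportional to this dimension. We ask whether exponentially many samples are really needed when the input variables are independent, and show that they are not. For fixed $d\ge2$ and $\log s\ll L\ll s$, the logarithm of the minimax sample size for mean squared error $e^{-L}$ is asymptotic to $(\kappa/d)\,s^{1-1/d}L^{1/d}\log(s/L)$, with an explicit constant $\kappa$. The same formula governs approximation by linear subspaces, for which we also find the order at fixed accuracy. For uniform inputs, exponential growth sets in at degree $d\sim\log s/(2\log\log s)$. The upper bounds are attained by least squares over interactions of low order, whereas least squares over the bounded polynomials themselves can fail with exponentially many samples.

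**Keywords** learning theory, bounded polynomials, curse of dimensionality, minimax risk, Kolmogorov width

## 1 Introduction

The error of a regression algorithm depends on the size of its hypothesis space. In 2012, Xu, Zhang and Cao [1] studied least squares over the set $\mathcal F_d$ of polynomials that have degree at most $d$ in each variable and obey a fixed bound on $[-1,1]^s$. Their sample error for $n$ observations has order $(2d)^s\log n/n$. The localization method of Koltchinskii [2] reduces this to $(d+1)^s/n$. Both estimates measure the size of $\mathcal F_d$ by the dimension of its span, and give no information until $n$ is exponential in $s$.

A uniform bound is known to help for some other polynomial classes. In 2022, Eskenazis and Ivanisvili [3] learned bounded polynomials of fixed *total* degree on the discrete cube from $O(\log s)$ samples; see [4, 5] for further developments. The total degree in $\mathcal F_d$ reaches $ds$, so these results do not remove the exponential factor. In 2024, Chen et al. [6], following Huang, Chen and Preskill [7], showed that bounded multilinear polynomials have geometrically decaying expansions under product distributions that stay away from the vertices. This is the case $d=1$. In 2025, Bizeul and Klartag [8] studied the learning of Lipschitz functions under log-concave measures, but Lipschitz constants in $\mathcal F_d$ can be of order $\sqrt s$. For $d\ge2$ we know of no earlier subexponential bound.

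This paper determines how many samples $\mathcal F_d$ requires. We first prove that its members are concentrated on interactions among about $s^{1-1/d}$ variables. The reason is that a nonconstant polynomial curve cannot stay on a sphere, and a sharp quantitative form of this fact passes to tensor products. We then construct extremal curves from Butterworth polynomials and derive lower bounds for all algorithms. The two bounds agree in the leading constant of the exponent.

## 2 Learning algorithm and upper bound for its error

Let $X=[-1,1]^s$. Let $\mu$ be a probability measure on $[-1,1]$ with infinite support, and put $\nu=\mu^{\otimes s}$. The norms of $L_2(\mu)$ and $L_2(\nu)$ are both written $\|\cdot\|$. Let $\mathcal H_d$ be the space of real polynomials of degree at most $d$ in each variable. After rescaling, the hypothesis space of [1] is

$$\mathcal F_d=\{f\in\mathcal H_d:\ |f|\le1\text{ on }X\}.$$

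We observe independent copies $\boldsymbol z=\{(\boldsymbol x_i,y_i)\}_{i=1}^n$ of a pair $(\boldsymbol x,y)$ with $|y|\le M$, where $M\ge1$ is fixed. The regression function is $m(\boldsymbol x)=\boldsymbol E(y\mid\boldsymbol x)$. Throughout, $d\ge2$. Unless stated otherwise, $d$ is fixed and the positive constants $c,C$ depend only on $d,\mu,M$.

Let $\sigma^2$ be the variance of $\mu$, and define

$$\gamma=\min_w\int(1-x^2)w(x)^2\,d\mu,\qquad \beta=\frac1{\sin(\pi/2d)},\qquad \kappa=\sigma^2\beta^2\gamma^{-1/d},\tag{1}$$

where $w$ runs over the real monic polynomials of degree $d-1$. For the uniform distribution, the minimizer is a multiple of the derivative of the $d$th Legendre polynomial, and

$$\sigma^2=\frac13,\qquad \gamma=\frac{(d+1)4^d}{d(2d+1)}\binom{2d}{d}^{-2}.$$

**Definition 1.** For real $0<k\le s$, let $\mathcal H_{d,k}$ be the span of those monomials in $\mathcal H_d$ that involve at most $k$ variables. Its dimension and its approximation error are

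$$D_k=\sum_{j\le k}\binom sjd^j\le\Big(\frac{eds}{k}\Big)^k,\qquad \Delta_k=\sup_{f\in\mathcal F_d}\ \inf_{g\in\mathcal H_{d,k}}\|f-g\|^2.\tag{2}$$

Our estimator $f_{\boldsymbol z,k}$ is a minimizer of $\sum_i(f(\boldsymbol x_i)-y_i)^2$ over $\mathcal H_{d,k}$, truncated to $[-M,M]$. Estimators of this kind go back to Linial, Mansour and Nisan [9] and Stone [10]. The first theorem shows that they apply to the whole of $\mathcal F_d$.

**Theorem 1.** (i) There is a constant $K=K(d,\mu)$ such that, for all $0<k\le s$,

$$\Delta_k\le\exp\Big\{-s\Big(\frac{k}{Ks}\Big)^d\Big\}.\tag{3}$$

For the uniform distribution one can take $K=128d^2$.

(ii) For every $K>\kappa$ there is $t_0=t_0(K,d,\mu)>0$ such that (3) holds whenever $k/s\le t_0$.

The resulting error bound allows an arbitrary regression function and some dependence among the inputs.

**Corollary 1.** Suppose that the distribution $\nu'$ of $\boldsymbol x$ satisfies $\nu'\le A\nu$. Then, with an absolute constant $C$,

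$$\boldsymbol E\int(f_{\boldsymbol z,k}-m)^2d\nu'\le CM^2\frac{D_k(1+\log n)}n+16A\Delta_k+16\inf_{f\in\mathcal F_d}\int(f-m)^2d\nu'.$$

For bounded $A$, the first two terms are therefore small with $\exp\{O(s^{1-1/d}\log s)\}$ samples. Some assumption on the inputs is necessary, since on the $2^s$ vertices of $X$ the class $\mathcal F_d$ contains every function with values in $[-1,1]$.

The change of estimator also matters. No comparable bound holds for all least squares solutions over $\mathcal F_d$, which is the algorithm of [1].

**Proposition 1.** There is $c>0$ with the following property for large $s$. Let $\boldsymbol x\sim\nu$, $y=0$ and $n\le e^{cs}$. With probability at least $1-e^{-cs}$, some $f\in\mathcal F_d$ has zero empirical error and satisfies $\|f-m\|^2\ge1/2$.

These three statements are proved in the Appendix.

## 3 Lower bound for the sample size of learning algorithms

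We now show that Theorem 1 and Corollary 1 give the correct exponent.

**Definition 2.** Let

$$R_n=\inf_{f_{\boldsymbol z}}\ \sup\ \boldsymbol E\|f_{\boldsymbol z}-m\|^2.$$

The infimum is over all estimators. The supremum is over all distributions with $\boldsymbol x\sim\nu$, $|y|\le M$ and $m\in\mathcal F_d$. Let $n(\varepsilon)$ be the least $n$ with $R_n\le\varepsilon$. Let $N(\varepsilon)$ be the least dimension of a subspace $U\subset L_2(\nu)$ such that $\operatorname{dist}(f,U)^2\le\varepsilon$ for all $f\in\mathcal F_d$.

Thus $N$ is the inverse function of the squared Kolmogorov width of $\mathcal F_d$.

**Theorem 2.** Fix $d\ge2$ and $\mu$. Write $L=\log(1/\varepsilon)$ and

$$\Psi=\frac\kappa d\,s^{1-1/d}L^{1/d}\log\frac sL .$$

As $s\to\infty$, the following hold.

(i) If $L/\log s\to\infty$ and $L/s\to0$, then $\log n(\varepsilon)\sim\Psi$. Moreover, $c\Psi\le\log n(\varepsilon)\le C\Psi$ throughout the range $2\log s\le L\le s/2$. The lower bounds hold even for noiseless data.

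(ii) If $L\to\infty$ and $L/s\to0$, then $\log N(\varepsilon)\sim\Psi$. Moreover, $c\Psi\le\log N(\varepsilon)\le C\Psi$ throughout the range $\log10\le L\le s/2$.

If the degree grows with the dimension, the curse of dimensionality returns at a sharp threshold.

**Theorem 3.** Let $\mu$ be uniform, let $d=d(s)$, and put $d_*=\log s/(2\log\log s)$. If $\limsup d/d_*<1$, then $n(s^{-2})$ and $N(1/10)$ are $e^{o(s)}$. If $\liminf d/d_*>1$, then both are at least $e^{cs}$ for large $s$, with an absolute constant $c>0$.

Theorem 2(i) gives no lower bound at fixed accuracy. There we prove a weaker estimate, which still excludes polynomial sample size.

**Theorem 4.** For fixed $d\ge2$ and large $s$,

$$\log n(1/3)\ge c\,s^{\frac12-\frac1{d+1}}/\log s .$$

The proofs use the Butterworth polynomial [11]

$$B(y)=\prod_{r=1}^d(1-y/\zeta_r),\qquad \zeta_r=e^{\mathrm i\pi(2r-1)/2d}.$$

Its zeros are the roots of $1+y^{2d}$ in the upper half-plane. Hence

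$$|B(y)|^2=1+y^{2d}\quad(y\in\mathbb R),\qquad B'(0)=-\sum_r\bar\zeta_r=\mathrm i\beta.\tag{4}$$

We call real univariate polynomials $u,v$ of degree at most $d$ an *$(\ell,p)$-pair* if they are orthogonal in $L_2(\mu)$ and

$$u^2+v^2\le1\text{ on }[-1,1],\qquad \|u\|^2=(1-\ell)(1-p),\qquad \|v\|^2=(1-\ell)p.$$

Every nonzero complex polynomial $q$ of degree at most $d$ with $|q|\le1$ on $[-1,1]$ yields such a pair. Multiply $q$ by a constant of modulus one so that $\int q^2d\mu\ge0$, and take real and imaginary parts. Then

$$1-\ell=\int|q|^2d\mu,\qquad 2(1-\ell)p=\int|q|^2d\mu-\Big|\int q^2d\mu\Big|.\tag{5}$$

**Lemma 1.** For every sufficiently small $\ell>0$ there is an $(\ell,p)$-pair, where $p\sim\kappa\ell^{1/d}$ as $\ell\to0$.

*Proof.* Let $w$ attain the minimum in (1), and put $\omega=(\ell/\gamma)^{1/2d}$. The real monic polynomial

$$W(y)=1+(y^2-\omega^2)\big(\omega^{d-1}w(y/\omega)\big)^2$$

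tends coefficientwise to $1+y^{2d}$ as $\omega\to0$. For small $\omega$, its zeros are therefore points $\zeta_r(\omega)\to\zeta_r$ and their conjugates. Set $q(x)=\prod_r(\omega x-\zeta_r(\omega))$. For real $x$,

$$|q(x)|^2=W(\omega x)=1-\frac\ell\gamma(1-x^2)w(x)^2.$$

Thus $|q|\le1$ on $[-1,1]$ and $\int|q|^2d\mu=1-\ell$.

By (4), $q(x)=q(0)(1+\mathrm i\beta\omega x+o(\omega))$ uniformly on $[-1,1]$. Put $a=\int q\,d\mu$ and $\bar x=\int x\,d\mu$. Then $|a|\to1$ and $q=a(1+h)$, where

$$\int h\,d\mu=0,\qquad h=\mathrm i\beta\omega(x-\bar x)+o(\omega).$$

Now (5) gives

$$2(1-\ell)p=|a|^2\Big(1+\int|h|^2d\mu-\Big|1+\int h^2d\mu\Big|\Big)\sim2\beta^2\omega^2\sigma^2=2\kappa\ell^{1/d}.\qquad\square$$

The next lemma combines three classical tools: averaging for widths [12], Gaussian average-case lower bounds [13], and the Salem–Zygmund–Kahane estimate for random polynomials [14].

**Lemma 2.** Suppose that an $(\ell,p)$-pair exists with $\ell\le1/2$ and $0<p<1$. Let $n\le\frac14p^{-\lfloor sp\rfloor}$.

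(a) For every subspace $U$ of dimension at most $n$, some $f\in\mathcal F_d$ satisfies $\operatorname{dist}(f,U)^2\ge(1-\ell)^s/8$.

(b) There are absolute constants $c,s_0$ such that, for $s\ge\max(s_0,2d^2)$,

$$R_n\ge\frac{c\,(1-\ell)^s}{s\log s}.$$

This holds even for noiseless data.

*Proof.* For $S\subset\{1,\dots,s\}$ define

$$\phi_S(\boldsymbol x)=\prod_{j\in S}v(x_j)\prod_{j\notin S}u(x_j).$$

These functions are orthogonal members of $\mathcal H_d$, and

$$\sum_S\phi_S^2\le1\text{ on }X,\qquad \lambda_S:=\|\phi_S\|^2=(1-\ell)^sp^{|S|}(1-p)^{s-|S|}.$$

A binomial variable with parameters $s,p$ is at least $\lfloor sp\rfloor$ with probability at least $1/2$ [15]. Also, $\lambda_S\le(1-\ell)^sp^{\lfloor sp\rfloor}$ when $|S|\ge\lfloor sp\rfloor$. Keeping only these sets $S$, we see that any numbers $a_S\in[0,1]$ with $\sum a_S\le n$ satisfy

$$\sum_S\lambda_S(1-a_S)\ge(1-\ell)^s\Big(\frac12-np^{\lfloor sp\rfloor}\Big)\ge\frac{(1-\ell)^s}4.\tag{6}$$

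(a) For independent uniform signs $\xi_j$, consider the product

$$F=\prod_{j=1}^s\big(u(x_j)+\mathrm i\xi_jv(x_j)\big)=\sum_S\mathrm i^{|S|}\Big(\prod_{j\in S}\xi_j\Big)\phi_S.$$

Its real and imaginary parts belong to $\mathcal F_d$. Let $P$ be the orthogonal projection onto $U$, and put $a_S=\|P\phi_S\|^2/\lambda_S$. Then $\sum a_S\le\operatorname{tr}P\le n$, and

$$\boldsymbol E\big[\operatorname{dist}(\operatorname{Re}F,U)^2+\operatorname{dist}(\operatorname{Im}F,U)^2\big]=\sum_S\lambda_S(1-a_S).$$

The claim follows from (6).

(b) Let $G=\sum_S\xi_S\phi_S$, where the $\xi_S$ are now independent standard Gaussian variables. Then $\boldsymbol EG(\boldsymbol x)^2\le1$ on $X$.

Markov's inequality for polynomials gives $\|\partial_jG\|_\infty\le d^2\|G\|_\infty$. There is a grid of $(2d^2s)^s\le s^{2s}$ points that approximates every point of $X$ to within $1/(2d^2s)$ in each coordinate. The maximum of $|G|$ on this grid is at least $\|G\|_\infty/2$. By a union bound,

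$$\operatorname{Prob}\{\tau G\notin\mathcal F_d\}\le e^{-4s}\qquad\text{for }\tau=c_1(s\log s)^{-1/2},$$

where $c_1>0$ is a small absolute constant.

Take any estimator, and let $R$ be its maximal risk over $\mathcal F_d$ for noiseless data. We may assume that it takes values in $[-1,1]$, and define it as zero for labels outside $[-M,M]$. Apply it to $y_i=\tau G(\boldsymbol x_i)$. Since $\boldsymbol E\|G\|^4\le3$, the Cauchy–Schwarz inequality gives

$$\boldsymbol E\|f_{\boldsymbol z}-\tau G\|^2\le R+Ce^{-2s}.$$

Given the inputs, the labels reveal exactly $P\xi$, where $P$ is an orthogonal projection of rank at most $n$ in the coefficient space. The conditional variance of $\xi_S$ is $1-P_{SS}$. By orthogonality of the $\phi_S$ and (6),

$$\boldsymbol E\|f_{\boldsymbol z}-\tau G\|^2\ge\tau^2\,\boldsymbol E\sum_S\lambda_S(1-P_{SS})\ge\tau^2(1-\ell)^s/4.$$

As $(1-\ell)^s\ge e^{-s}$, the term $Ce^{-2s}$ can be absorbed for large $s$. $\square$

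*Proof of Theorem 2.* By Definition 1 and Corollary 1, if $\varepsilon\le1/10$ and $\Delta_k\le\varepsilon/32$, then

$$N(\varepsilon)\le D_k,\qquad n(\varepsilon)\le C\,\frac{D_k}\varepsilon\log\frac{D_k}\varepsilon,\tag{7}$$

where $C$ depends only on $M$. Choose

$$k=\min\{s,\ Ks^{1-1/d}(L+\log32)^{1/d}\},$$

and note that $\Delta_s=0$. Theorem 1(i) and (2) give the upper bounds $C\Psi$. If $L\to\infty$ and $L/s\to0$, then Theorem 1(ii) allows any $K>\kappa$. In this case $\log D_k\le(K/\kappa+o(1))\Psi$ and $L=o(\Psi)$, which gives the asymptotic upper bounds.

For the lower bounds, first let $L\le c_0s$ with $c_0$ small. Define $\ell$ by

$$(1-\ell)^s=s^{3/2}\varepsilon\ \text{ in part (i)},\qquad (1-\ell)^s=9\varepsilon\ \text{ in part (ii)}.$$

In the stated ranges $cL/s\le\ell\le L/s$. Under the hypotheses for the asymptotic formulas, $\ell\sim L/s$.

Take the pair from Lemma 1. By Lemma 2, for large $s$ the quantity $\log n(\varepsilon)$, respectively $\log N(\varepsilon)$, is at least

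$$\lfloor sp\rfloor\log(1/p)-\log4.$$

Here $sp\ge cs^{1-1/d}\to\infty$. As $\ell\to0$, we have $p\sim\kappa\ell^{1/d}$ and $\log(1/p)\sim d^{-1}\log(1/\ell)$. This gives the lower bounds $c\Psi$ and $(1-o(1))\Psi$.

Finally, for $c_0s\le L\le s/2$ the quantity $\Psi$ has order $s$, and the lower bounds follow by monotonicity in $\varepsilon$. $\square$

*Proof of Theorem 3.* The classes $\mathcal F_d$ increase with $d$. It therefore suffices to treat $d=\lfloor(1\mp a)d_*\rfloor$ for fixed $0<a<1$.

For the minus sign, put $k=128d^2s(3\log s/s)^{1/d}$. We have $s^{-1/d}\le(\log s)^{-2/(1-a)}$, $d\le\log s$ and $(3\log s)^{1/d}\to1$. Hence $k/s=O((\log s)^{-2a})$, and (2) gives $\log D_k=o(s)$. Theorem 1(i) gives $\Delta_k\le s^{-3}$, so (7) applies.

For the plus sign, use $q(x)=B(x/d)(1+d^{-2d})^{-1/2}$. By (4), $1-d^{-2d}\le|q|^2\le1$ on $[-1,1]$. Since $d^{2d}=s^{1+a+o(1)}$, the corresponding pair has $s\ell\to0$. Moreover,

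$$\log B(x/d)=\mathrm i\beta x/d+O(1/d),$$

so $q(x)\to e^{2\mathrm ix/\pi}$ uniformly on $[-1,1]$. By (5), $p$ tends to $\frac12(1-\frac\pi4\sin\frac4\pi)$, which lies in $(0,1/2)$. Both lower bounds now follow from Lemma 2. $\square$

*Proof of Theorem 4.* Put $J=\lfloor s^{1/2-1/(d+1)}/\log s\rfloor$. Choose disjoint blocks $I_1,\dots,I_J$, each consisting of $b=\lfloor s/J\rfloor$ coordinates. Let

$$\theta_r=\theta_0+b^{-1/2}\sum_{j\in I_r}x_j,\qquad 1\le r\le J,$$

where the constant $\theta_0$ is chosen so that $\int e^{2\mathrm i\theta_r}d\nu\ge0$. By the central limit theorem, this integral tends to $e^{-2\sigma^2}<1$. Thus $\cos\theta_r$ and $\sin\theta_r$ are orthogonal, and for large $s$ their squared norms are at most a constant $\rho<1$. Define

$$G=\sum_{S\subset\{1,\dots,J\}}\xi_S\prod_{r\in S}\sin\theta_r\prod_{r\notin S}\cos\theta_r$$

with independent standard Gaussian coefficients. Each value $G(\boldsymbol x)$ is standard Gaussian.

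We first approximate $\sin G$ by a member of $\mathcal F_d$. Apply the grid argument of Lemma 2 in the variables $\theta_r$, with Bernstein's inequality in place of Markov's. With probability $1-o(1)$, it gives $|G|\le H:=C\sqrt{J\log J}$ everywhere.

On this event, let $F$ be the Taylor polynomial of the sine of degree $\lceil6H\rceil$, evaluated at $G$. Then $|F-\sin G|\le2^{-6H}$. Also, $F$ is a trigonometric polynomial of degree at most $\lceil6H\rceil$ in each $\theta_r$. By Bernstein's inequality, its derivatives in $\boldsymbol x$ satisfy

$$|\partial^\alpha F|\le2\omega^{|\alpha|},\qquad \omega=\lceil6H\rceil b^{-1/2}=o(s^{-1/(d+1)}).$$

Let $T_j$ denote Taylor truncation to degree $d$ in $x_j$ about zero. Expand $\prod_jT_j=\prod_j(I-(I-T_j))$ and use the integral form of the remainder. On $X$ this gives

$$\Big|\prod_jT_jF-F\Big|\le2\big((1+\omega^{d+1})^s-1\big)=o(1).$$

After division by $1+o(1)$, we obtain $m_G\in\mathcal F_d$ with $\|m_G-\sin G\|_\infty=o(1)$. On the exceptional event put $m_G=0$.

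Next fix $h\in L_2(\nu)$ and let $Z=\|\sin G-h\|$. This is a $\rho^{J/2}$-Lipschitz function of the coefficients, and

$$\boldsymbol EZ^2\ge\operatorname{Var}(\sin G(\boldsymbol x))=(1-e^{-2})/2>0.43.$$

By Gaussian concentration, for large $s$ we have $\boldsymbol EZ\ge0.65$ and $\operatorname{Prob}\{Z\le0.6\}\le\exp(-\rho^{-J}/800)$.

Use labels $y=\pm1$ with conditional mean $m_G$. Given the inputs, which are independent of $G$, an estimator has at most $2^n$ possible outputs. If $n\le\rho^{-J/2}$, then with probability $1-o(1)$ all of them are at distance at least $0.6-o(1)$ from $m_G$. Therefore $R_n\ge0.36-o(1)>1/3$. $\square$

## 4 Conclusions

For independent inputs, the uniform bound in the definition of $\mathcal F_d$ reduces the required sample size from exponential to stretched exponential. For example, take uniform inputs and polynomials that are quadratic in each variable. Then $\kappa=\sqrt{10/3}$, and although the class has $3^s$ parameters,

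$$n(e^{-L})=\exp\Big\{(1+o(1))\sqrt{\frac{5sL}6}\,\log\frac sL\Big\},\qquad \log s\ll L\ll s.$$

This effect has no counterpart for trigonometric polynomials on the torus. There the identity $\cos^2+\sin^2=1$ supplies a curve on the sphere, and the unit ball contains exponentially many orthogonal functions of constant norm.

One case remains undetermined. At fixed accuracy $\varepsilon\le1/10$, Theorem 2 shows that $\log N(\varepsilon)$ has exact order $s^{1-1/d}\log s$. For arbitrary estimators at such accuracy, we have proved only

$$c\,s^{\frac12-\frac1{d+1}}/\log s\le\log n(\varepsilon)\le C_\varepsilon\,s^{1-\frac1d}\log s.$$

We do not know the correct power of $s$ in this case.

## Appendix

### 1 Polynomial curves near a sphere

We call $q(x)=\sum_{j=0}^da_jx^j$ *admissible* if its coefficients lie in a real Hilbert space and $|q|\le1$ on $[-1,1]$. Put

$$\ell(q)=1-\int|q|^2d\mu,\qquad V(q)=\int\Big|q-\int q\,d\mu\Big|^2d\mu\le1.$$

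We shall bound $V(q)$ in terms of $\ell(q)$. Uniform bounds on derivatives and coefficients of scalar polynomials extend to such $q$ by taking inner products with unit vectors.

The first lemma is a case of Bernstein's majorant inequality (see [16]). We recall the usual proof.

**Lemma A1.** If a real polynomial $Q$ of degree at most $d$ satisfies $Q(y)^2\le1+y^{2d}$ on $\mathbb R$, then $|Q'(0)|\le\beta$.

*Proof.* By (4) and the maximum principle, $|Q/B|\le1$ in the closed lower half-plane, including at infinity. For complex $\lambda$ with $|\lambda|>1$, the polynomial $\lambda B-Q$ therefore has degree $d$, and all its zeros lie in the open upper half-plane. By the Gauss–Lucas theorem, $\lambda B'(0)\ne Q'(0)$. Hence $|Q'(0)|\le|B'(0)|=\beta$. $\square$

**Lemma A2.** Let $q$ be admissible and $\ell=\ell(q)$. Then

$$V(q)\le\kappa\,\ell^{1/d}\,(1+C\ell^{1/2d}).\tag{A1}$$

If $\mu$ is uniform, then also $V(q)\le64d^2\ell^{1/d}$.

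*Proof.* The polynomial $g=1-|q|^2$ has degree at most $2d$, is nonnegative on $[-1,1]$, and has norm $\ell$ in $L_1(\mu)$. Since $\mu$ has infinite support, all coefficients of $g$ are $O(\ell)$. If $\ell=0$, then $q$ is bounded on $\mathbb R$ and hence constant. Assume that $\ell>0$.

We claim that $|a_d|^2\le\ell/\gamma$. If $a_d\ne0$, then $g$ has degree $2d$. The Markov–Lukács theorem [17, Theorem 1.21.1] gives real polynomials $g_1,g_2$ with

$$g=g_1^2+(1-x^2)g_2^2,\qquad \deg g_1\le d,\quad \deg g_2\le d-1.$$

Let $b$ be the coefficient of $x^{d-1}$ in $g_2$. Comparison of leading coefficients gives $|a_d|^2\le b^2$, and integration gives $\ell\ge\gamma b^2$. This proves the claim.

Put $\omega=(\ell/\gamma)^{1/2d}$, which is bounded because $\ell\le1$. For all real $y$,

$$|q(y/\omega)|^2\le1+y^{2d}+C\sum_{j<2d}\omega^{2d-j}|y|^j\le(1+C\omega)(1+y^{2d}).$$

Lemma A1 yields $|a_1|\le\beta\omega(1+C\omega)$. Since $q(y/\omega)$ is bounded by a constant for $|y|\le1$, we also have $|a_j|\le C\omega^j$ for every $j$. Consequently

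$$V(q)^{1/2}\le\sigma|a_1|+\sum_{j\ge2}|a_j|\le\sigma\beta\omega(1+C\omega),$$

which gives (A1).

Now let $\mu$ be uniform, and put $R=\ell^{-1/2d}/8$. We must show that $V(q)\le d^2/R^2$. This is trivial if $R<2$, so let $R\ge2$.

By Markov's inequality, $g\ge\|g\|_\infty/2$ on a subinterval of $[-1,1]$ of length $1/(8d^2)$. Hence $\|g\|_\infty\le32d^2\ell\le4^{2d}\ell$. Chebyshev's bound for the growth of a polynomial gives

$$|g|\le(2R)^{2d}4^{2d}\ell=1\quad\text{on }[-R,R].$$

Thus $|q|^2\le2$ there. By Bernstein's inequality, $|q'|^2\le2d^2/(R^2-1)\le3d^2/R^2$ on $[-1,1]$. Finally,

$$V(q)\le\int|q-q(0)|^2d\mu\le d^2/R^2.\qquad\square$$

Allowing vector coefficients lets us pass from one variable to many.

**Proposition A1.** Suppose that $\eta,\delta>0$ satisfy

$$\eta V(q)\le\ell(q)+\delta\quad\text{for all admissible }q.\tag{A2}$$

Then $\Delta_k\le(1+\delta)^s(1+\eta)^{-k}$.

*Proof.* Let $e_0=1,e_1,\dots,e_d$ be the orthonormal polynomials of $\mu$. Define an operator by $Te_0=e_0$ and $Te_j=\sqrt{1+\eta}\,e_j$ for $j\ge1$. By (A2) and homogeneity, every Hilbert-valued polynomial $q$ of degree at most $d$ satisfies

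$$\int|Tq|^2d\mu=\int|q|^2d\mu+\eta V(q)\le(1+\delta)\max_{[-1,1]}|q|^2.$$

For $f\in\mathcal F_d$, apply this to $q(t)=T^{\otimes(s-1)}f(\cdot,t)$, which takes values in $L_2(\mu^{\otimes(s-1)})$. Induction on $s$ gives

$$\|T^{\otimes s}f\|^2\le(1+\delta)\max_{|t|\le1}\|T^{\otimes(s-1)}f(\cdot,t)\|^2\le(1+\delta)^s.$$

Write $f=\sum_\alpha\hat f(\alpha)\prod_je_{\alpha_j}(x_j)$, and let $|\alpha|_0$ be the number of nonzero entries of $\alpha$. The last inequality reads

$$\sum_\alpha(1+\eta)^{|\alpha|_0}\hat f(\alpha)^2\le(1+\delta)^s.$$

The basis functions with $|\alpha|_0\le k$ span $\mathcal H_{d,k}$, so the proposition follows. $\square$

### 2 Proofs of Theorem 1, Corollary 1 and Proposition 1

*Proof of Theorem 1.* The arithmetic–geometric mean inequality gives

$$d\,t^{d-1}\ell^{1/d}\le\ell+(d-1)t^d\qquad(t,\ell\ge0).\tag{A3}$$

(i) By Lemma A2 there is $K_0\ge d$ such that $V(q)\le K_0\ell(q)^{1/d}$ for all admissible $q$. For uniform $\mu$ we take $K_0=64d^2$. Put

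$$t=\frac k{2K_0s},\qquad \eta=\frac{d\,t^{d-1}}{K_0}\le1,\qquad \delta=(d-1)t^d.$$

Then (A3) implies (A2). Since $\log(1+\eta)\ge\eta/2$ and $k\eta=2dst^d$, Proposition A1 gives

$$\Delta_k\le\exp\{(d-1)st^d-dst^d\}=e^{-st^d}.$$

This is (3) with $K=2K_0$.

(ii) Fix $\kappa<\kappa'<K$. By (A1) there is $\ell_0>0$ such that $V(q)\le\kappa'\ell(q)^{1/d}$ whenever $\ell(q)\le\ell_0$. Put

$$t=\frac k{\kappa's},\qquad \eta=\frac{d\,t^{d-1}}{\kappa'},\qquad \delta=(d-1)t^d.$$

Because $d\ge2$, we have $\eta\to0$ as $k/s\to0$, so we may assume that $\eta\le\ell_0$. If $\ell(q)\le\ell_0$, then (A2) follows from (A3). Otherwise it follows from $\eta V(q)\le\eta\le\ell(q)$.

Using $\log(1+\eta)\ge\eta-\eta^2/2$ and $k\eta=dst^d$, we obtain

$$\Delta_k\le\exp\{-st^d(1-d\eta/2)\}.$$

For small $k/s$ we have $1-d\eta/2\ge(\kappa'/K)^d$, which proves (3). $\square$

*Proof of Corollary 1.* We use [18, Theorem 11.3]. For $|y|\le M$ and any input distribution $\nu'$, it states that the least squares estimator over a $D$-dimensional linear space $U$, truncated to $[-M,M]$, has risk at most

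$$CM^2\frac{D(1+\log n)}n+8\inf_{g\in U}\int(g-m)^2d\nu',$$

with an absolute constant $C$. Take $U=\mathcal H_{d,k}$. For $f\in\mathcal F_d$, let $g$ be its orthogonal projection onto $U$ in $L_2(\nu)$. Then

$$\int(g-m)^2d\nu'\le2A\Delta_k+2\int(f-m)^2d\nu'.$$

Taking the infimum over $f$ completes the proof. $\square$

*Proof of Proposition 1.* For $i\ne j$, the squared distance $|\boldsymbol x_i-\boldsymbol x_j|^2$ is a sum of $s$ independent variables in $[0,4]$, each with mean $2\sigma^2$. By Hoeffding's inequality, all these squared distances are at least $\sigma^2s$ with probability at least $1-n^2e^{-\sigma^4s/8}$. We work on this event, with $c$ sufficiently small and $s$ large. Define

$$h_i(\boldsymbol x)=\prod_{j=1}^s\Big(1-\frac{(x_j-x_{i,j})^2}4\Big).$$

Then $h_i\in\mathcal H_2$, $h_i(\boldsymbol x_i)=1$, and $0\le h_i\le e^{-|\boldsymbol x-\boldsymbol x_i|^2/4}$ on $X$.

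Any point is at distance less than $\sigma\sqrt s/2$ from at most one input. Therefore

$$\sum_ih_i\le1+ne^{-\sigma^2s/16}\le5/4\quad\text{on }X.$$

In particular, the matrix $(h_j(\boldsymbol x_i))$ differs from the identity by at most $1/4$ in the maximum row sum norm. Hence there are $b_j\in[2/3,4/3]$ with $\sum_jb_jh_j(\boldsymbol x_i)=1$ for all $i$.

The polynomial $f=1-\sum_jb_jh_j$ vanishes at every input. It takes values in $[-2/3,1]$ on $X$, so it belongs to $\mathcal F_d$. Since $\int h_j\,d\nu\le(1-\sigma^2/4)^s$,

$$\|f\|\ge\int f\,d\nu\ge1-\frac43\,n\Big(1-\frac{\sigma^2}4\Big)^s=1-o(1).$$

As $m=0$, this proves the proposition. $\square$
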